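# Bayesian Search Is Complete for Road Tracking on Trees: When Is High Level Knowledge Necessary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order parameters describe when Bayesian inference with a given prior finds a target in clutter. They leave open whether some other computation could find it without a good prior. We settle this for the tree model of road tracking, with independent measurements drawn from known positive distributions on a finite alphabet. We show that every search algorithm can be converted, as a black box and in randomized polynomial time, into an explicit shape prior. Bayesian beam search with this prior does nearly as well as the algorithm on *every* road, at polynomial extra cost. For arbitrary road distributions, ergodic or not, this gives an order parameter $K^*$ that governs all algorithms of polynomial size. We then show that a form of Minimax Entropy learning competes with all algorithms of a given size using polynomially many *unlabelled* images, even where a generic prior cannot find the road. Only its feature selection step may need more than polynomial time. Finally, when the measurements are too weak for the uniform prior, we prove that knowledge which efficient learning cannot replace exists in some efficiently generated domain if and only if one-way functions exist. An example shows that the conversion theorem fails on the lattice, where paths can rejoin.

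**Keywords:** Bayesian inference, curve detection, order parameters, minimax entropy, computational complexity

## 1. Introduction

This paper asks what an observer must know in order to find a target in clutter. A radiologist can follow a faint vessel that an untrained viewer loses at once. The Bayesian explanation is that she has a better prior on the shapes of vessels. But must the skill take that form? Could a trained network do the same job while containing nothing that predicts shapes? And if a prior is needed to see the target, how could it be learnt from images in which the target cannot yet be seen?

Yuille, Coughlan, Wu and Zhu (2001) measured the value of a prior in the road tracking model of Geman and Jedynak (1996). For a road with independent moves of entropy $H$, their order parameter can be written
$$K=D(P_{\rm on}\|P_{\rm off})-H .$$
Replacing the high level prior by a generic approximation lowers it from $K_H$ to $K_G$. In their *challenging regime*, $K_G<0<K_H$, the first prior finds the road and the second does not. This compares two particular reward functions. It does not cover other algorithms, and the authors left open how it relates to the complexity theory of visual search of Tsotsos (1990).

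Classical decision theory does not fill the gap. The complete class theorem (Wald, 1950) says that nothing is lost by using Bayes rules, but it ignores computation. A realistic prior may have no short description, and its conditional probabilities may be intractable. An efficient observer might then outperform every *efficient* Bayesian.

We prove that on the tree this cannot happen, up to polynomial factors. The imaging distributions are fixed and known throughout, and the geometry is unrestricted.

1. *Every observer contains a prior* (Theorem 1). From any observer we compute a prior whose beam search matches it, to any prescribed accuracy, on each individual road. The number of measurements grows by a factor that does not depend on the observer.
2. *One order parameter covers all polynomial size observers* (Theorem 3). It is $K^*=D(P_{\rm on}\|P_{\rm off})-H^*$, where $H^*$ measures how well efficient models predict the worst stretch of the road.
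3. *The prior can be learnt from the clutter itself* (Theorem 4). Polynomially many unlabelled images suffice, given a solver for feature selection.
4. *The remaining obstacle is cryptographic* (Theorem 5). Suppose that the uniform prior has $K<0$. Then some efficiently generated domain has knowledge that efficient learning cannot replace exactly when one-way functions exist.

Earlier work on search mostly goes from a model to an algorithm. This includes the analyses of road tracking by Yuille and Coughlan (2000) and Coughlan and Yuille (1999), sequential decoding (Fano, 1963), policy guided search (Orseau et al., 2018), and generation with imperfect verifiers (Rohatgi et al., 2025). Blum et al. (2025) bound the queries needed to find a path when the prior knowledge is a known subgraph. Theorem 1 goes from an algorithm to a model. It is closest in spirit to Richens and Everitt (2024), who extract causal models from agents that perform well under many changes of distribution. Here the observer is arbitrary, and the extracted model reproduces its performance at comparable cost. The quantity $H^*$ is a relative of pseudoentropy (Vadhan and Zheng, 2012; Hu and Vadhan, 2025). Other borrowed ideas are credited where they are used.

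Section 2 defines observers and Bayesian search. Section 3 extracts the prior and derives the order parameter. Section 4 treats learning, and Section 5 its computational limits. The appendices state the standard results that we use.

## 2. Decision Theory with Bounded Resources

### 2.1. The Tree Model

Fix $Q\ge2$, a finite alphabet $\mathcal J$ of filter responses, and two different distributions $P_{\rm on},P_{\rm off}$ on $\mathcal J$ with positive rational entries. All constants and polynomials may depend on these data. Logarithms are natural, and $D=D(P_{\rm on}\|P_{\rm off})$. The tolerances $\delta,\varepsilon$ are reciprocals of integers greater than 1.

A *node* is a string $v$ of $|v|\le N$ moves from $[Q]=\{1,\dots,Q\}$, where $N\ge2$. We write $v_{\le s}$ for its first $s$ moves, and $u\succeq v$ if $v$ is a prefix of $u$. A *road* is a leaf $x\in[Q]^N$.

An *image* $I$ assigns a response to each node other than the root. Given the road, the responses are independent, with law $P_{\rm on}$ at the prefixes of the road and $P_{\rm off}$ elsewhere. For a sequence $y$ of responses put
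$$\Lambda_{s,t}(y)=\sum_{s<i\le t}\log\frac{P_{\rm on}(y_i)}{P_{\rm off}(y_i)} .$$
The notation $y\sim P_{\rm on}$ means that the entries of $y$ are independent with law $P_{\rm on}$.

### 2.2. Observers

An *observer* $A$ with $T$ measurements is a randomized procedure that adaptively reads the responses of at most $T$ nodes, anywhere in the tree. It has *size* $S$ if it is a Boolean circuit with at most $S$ gates, counting random bits and measurement gates. Size therefore bounds both computation and stored knowledge. Our constructions draw exact samples from rational distributions. Using fair coins instead changes probabilities by exponentially small amounts.

The observer *reaches* $v$ if it measures some $u\succeq v$. The root is always reached. If the observer outputs a path, we count this as a measurement at the end of the path. So an observer that gets the first $n$ moves right has reached $x_{\le n}$.

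Until its first measurement in the subtree $\{u:u\succeq v\}$, the observer has seen nothing in that subtree. This gives the following property.

**(P)** *Whether $A$ reaches $v$ depends only on its random bits and on the responses outside the subtree of $v$.*

We may therefore define $\pi_A(v)$ as the probability that $A$ reaches $v$ when the road passes through $v$. It does not depend on the rest of the road.

### 2.3. Models and Bayesian Search

A *geometric model* $q$ gives a distribution $q(\cdot\mid v)$ for the move after each node. For $u\succeq v$, let $q(u\mid v)$ be the product of these probabilities from $v$ to $u$.

A *state* is a pair $(v,y)$, where $y\in\mathcal J^{|v|}$ lists responses along the path to $v$. A *joint model* $m$ gives a distribution $m(a,b\mid v,y)$ for the next move and the next response. A geometric model is the special case $m=q(a\mid v)P_{\rm on}(b)$. The *size* of a model is that of a deterministic circuit which outputs these probabilities as exact fractions.

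The *reward* of a stretch of the state $(v,y)$ is
$$R_{s,t}=\sum_{s<i\le t}\log\frac{m(v_i,y_i\mid v_{<i},y_{<i})}{P_{\rm off}(y_i)} .$$
For a geometric model,
$$R_{s,t}=\log q(v_{\le t}\mid v_{\le s})+\Lambda_{s,t}(y).\tag{1}$$
Apart from normalization, this is the reward of Yuille et al. (2001). The *deficit* of the state is its largest loss of reward,
$$\Delta_m(v,y)=\max_{0\le s\le t\le|v|}(-R_{s,t}).$$

For an integer $B\ge1$, the algorithm $\mathrm{Search}(m,B,\delta)$ starts from the list $L_0=\{\text{root}\}$. It measures all children of the nodes in $L_t$, and puts into $L_{t+1}$ those with deficit at most $\log B$. If there are more than $C=2BN^2/\delta$ of them, it *overflows*, and this list and all later ones are empty.

The search *holds* $v$ if $v\in L_{|v|}$, which implies that it reaches $v$. It makes at most $QNC$ measurements. Its size is polynomial in $B$, $N$, $1/\delta$ and the size of $m$. The next lemma is the usual argument from sequential decoding.

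**Lemma 1.** *Given any road and any responses along it, the search overflows with probability at most $\delta$. If it does not overflow, it holds exactly the nodes of deficit at most $\log B$.*

**Proof:** Consider the nodes $u$ of depth $t$ whose last node in common with the road has depth $s<t$. The responses after depth $s$ on the path to $u$ have law $P_{\rm off}$. Since $m$ is normalized,
$$E\sum_u e^{R_{s,t}(u)}\le1.\tag{2}$$
A node of deficit at most $\log B$ has $e^{R_{s,t}}\ge1/B$. So the expected number of such nodes at depth $t$ is at most $1+BN\le2BN$. Apply Markov's inequality and sum over $t$. The second claim holds because the deficit cannot decrease along a path. □

Holding the road suffices to locate all but its last few moves.

**Lemma 2.** *Let $q$ be geometric and $1\le\ell<N$. The probability that $\mathrm{Search}(q,B,\delta)$ holds the road $x$, while a member of $L_N$ of highest reward $R_{0,N}$ differs from $x$ in the first $N-\ell$ moves, is at most $\delta+O(\log(BN/\delta)/\sqrt\ell)$.*

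**Proof:** By (2), with probability at least $1-\delta$, for every $s$ every leaf leaving the road at depth $s$ has $R_{s,N}<\log(N/\delta)$. The event in the lemma then forces
$$-\log B\le\min_{s\le N-\ell}R_{s,N}(x)\le\log(N/\delta).$$
This minimum equals $\Lambda_{N-\ell,N}$ plus an independent variable. The terms of $\Lambda$ are not constant, since $P_{\rm on}\ne P_{\rm off}$. Apply (A4) of Appendix A. □

## 3. Extracting a Prior from an Observer

Our main result makes no reference to a distribution of roads.

**Theorem 1.** *Given $T,N,\delta$, there is an integer $B=O(TN^7/\delta^3)$ with the following property. For every observer $A$ on the tree with $T$ measurements, there is a geometric model $q$ such that*
$$\Pr_{y\sim P_{\rm on}}\{\Delta_q(v,y)\le\log B\}\ \ge\ \pi_A(v)-\delta\qquad\text{for every node }v.\tag{3}$$
*If $A$ has size $S$, then $q$ has size $\mathrm{poly}(S,N,1/\delta)$. A randomized algorithm that uses $A$ as a black box constructs it in time $\mathrm{poly}(S,N,1/\delta)$, with probability at least $1-2^{-N}$.*

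By Lemma 1, for every road $x$ and every $n$, $\mathrm{Search}(q,B,\delta)$ holds $x_{\le n}$ with probability at least $\pi_A(x_{\le n})-2\delta$. It uses $O(TN^{10}/\delta^4)$ measurements.

We first extract a joint model, and then remove its dependence on the responses.

### 3.1. Showing Clutter to the Observer

Psychophysicists probe an observer's expectations by showing it pure noise (Gosselin and Schyns, 2003). Here this cannot be done directly, because a given long path may be followed in noise with exponentially small probability.

Instead we plant a candidate path and test whether the observer follows it. An observer with few measurements can be willing to follow only a few paths in clutter. We count those paths, and the counts give the model. The passage from counts to probabilities is classical (see Sinclair and Jerrum, 1989). What makes it efficient here is that the observer's budget bounds the count below every state.

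Let $P_{v,y}$ be the law of an image with responses $y$ on the path to $v$ and independent $P_{\rm off}$ responses at all other nodes. Define
$$g(v,y)=P_{v,y}\{A\text{ reaches }v\}.$$
If the state $(u,z)$ extends $(v,y)$, let $P_{\rm off}(z\mid y)$ be the product of $P_{\rm off}$ over the additional responses. Then
$$\pi_A(v)=E_{y\sim P_{\rm on}}\,g(v,y),\qquad g(va,yb)\le g(v,y),\tag{4}$$
$$\sum_{(u,z)\succeq(v,y)}P_{\rm off}(z\mid y)\,g(u,z)\le2NT.\tag{5}$$
Both parts of (4) follow from (P), the second because reaching $va$ implies reaching $v$. The sum in (5) is the expected number of nodes $u\succeq v$ reached under $P_{v,y}$. At most $NT+1$ nodes are ever reached.

**Theorem 2.** *For every observer $A$ with $T$ measurements and every $\varepsilon$, there is a joint model $m$ such that*
$$g(v,y)\ge\varepsilon\quad\Longrightarrow\quad\Delta_m(v,y)\le\log(12NT/\varepsilon).$$
*If $A$ has size $S$, a circuit for $m$ can be constructed from $A$, as a black box, in time $\mathrm{poly}(S,N,1/\varepsilon)$, with probability at least $1-2^{-N-1}$.*

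**Proof:** Put $\alpha=\varepsilon/3$, $W=2NT/\alpha$ and $\kappa=1/(4N)$. There are at most $(Q|\mathcal J|)^{N+1}$ states.

*Step 1: recognizing the paths that $A$ follows.* One run of $A$ under $P_{v,y}$ can be simulated from a seed consisting of its random bits and a list of $T$ samples from $P_{\rm off}$. The samples are assigned to the nodes off the path in the order in which these are first measured.

Draw $O(N/\alpha^2)$ seeds once, and use them for all states. Let $\hat g(v,y)$ be the fraction of the runs that reach $v$. By (A1) and a union bound, $|\hat g-g|\le\alpha$ at all states, except with probability $2^{-N-2}$. Assume that this holds.

Call a state *good* if $\hat g\ge2\alpha$ at the state and at all its prefixes. Goodness can be decided in polynomial time, and prefixes of good states are good. By (4),
$$g\ge\varepsilon\ \Longrightarrow\ \text{good}\ \Longrightarrow\ g\ge\alpha.\tag{6}$$

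*Step 2: counting them in clutter.* Define
$$\varphi(v,y)=\sum_{(u,z)\succeq(v,y)}P_{\rm off}(z\mid y)\,\mathbf 1\{(u,z)\text{ good}\}.$$
This vanishes at states that are not good. At good states, (5) and (6) give
$$1\le\varphi(v,y)=1+\sum_{a,b}P_{\rm off}(b)\,\varphi(va,yb)\le W.\tag{7}$$

Fix a good state $(v,y)$ and draw an image from $P_{v,y}$. Let $Z$ count the nodes $u\succeq v$ whose states in this image are good. Then $EZ=\varphi(v,y)$.

To bound $EZ^2$, group the ordered pairs of counted nodes by their last common ancestor $w$, which is itself counted. Condition on a good state $(w,z)$. The counts in the subtrees of the children of $w$ are then independent. Their means $\mu_a$ satisfy $1+\sum_a\mu_a=\varphi(w,z)$. So the expected number of pairs belonging to $w$ is
$$1+2\sum_a\mu_a+\sum_{a\ne a'}\mu_a\mu_{a'}\le\varphi(w,z)^2\le W^2 .$$
Hence $EZ^2\le W^2\,EZ\le W^3$.

Put $Z_0=2W^3/\kappa$. Then
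$$0\le EZ-E\min(Z,Z_0)\le EZ^2/Z_0\le\kappa/2 .$$
We can sample $\min(Z,Z_0)$ by a depth first exploration that visits only good nodes and their children, and stops after finding $Z_0$ good nodes. It uses a list of at most $QZ_0$ samples from $P_{\rm off}$.

Draw $O(NZ_0^2/\kappa^2)$ new lists once, and use them for all states. Let $\hat\varphi$ be the resulting average at good states, and zero elsewhere. By (A1), except with probability $2^{-N-2}$, every one of these averages is within $\kappa/2$ of its mean. Since $\varphi\ge1$ at good states, we then have
$$(1-\kappa)\varphi\le\hat\varphi\le(1+\kappa)\varphi\qquad\text{at all states}.\tag{8}$$

*Step 3: normalizing.* Set
$$m(a,b\mid v,y)=\frac{P_{\rm off}(b)\,\hat\varphi(va,yb)}{\sum_{a',b'}P_{\rm off}(b')\,\hat\varphi(va',yb')},$$
and use $P_{\rm off}(b)/Q$ if the denominator vanishes. With the seeds and lists fixed, $m$ is a deterministic circuit of polynomial size. If $(va,yb)$ is good, then (7) and (8) give
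$$\frac{m(a,b\mid v,y)}{P_{\rm off}(b)}\ge(1-2\kappa)\frac{\varphi(va,yb)}{\varphi(v,y)} .$$
Along any stretch of a good state these ratios telescope. By (7),
$$e^{R_{s,t}}\ge\frac{(1-2\kappa)^N}{W}\ge\frac1{2W}.$$
Since $2W=12NT/\varepsilon$, the theorem follows from (6). □

This proof does not use $P_{\rm on}$. By Lemma 1, $\mathrm{Search}(m,12NT/\varepsilon,\varepsilon)$ matches $A$ to within $\varepsilon$ for every road and *every* sequence of responses along it. So with independent clutter, joint models are complete even when the target's appearance is non-factorizable and depends on its shape.

### 3.2. From Joint Models to Geometric Models

We now want a prior on shape alone. We feed the joint model several imagined response sequences. On each stretch, one of the sequences that work will usually be at least as unfavourable as the real one.

**Lemma 3.** *Given an integer $B_0\ge1$ and $\varepsilon$, there is an integer $B=O(B_0N^6/\varepsilon^2)$ such that every joint model $m$ has a geometric model $q$ with*
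$$\Pr_{y\sim P_{\rm on}}\{\Delta_q(v,y)\le\log B\}\ge\Pr_{y\sim P_{\rm on}}\{\Delta_m(v,y)\le\log B_0\}-\varepsilon\qquad\text{for all }v.$$
*It can be constructed, with probability at least $1-2^{-N-1}$, in time polynomial in $N$, $1/\varepsilon$ and the size of $m$.*

**Proof:** Put $\beta=\varepsilon/(2N^2)$. Factor $m$ into distributions for the move and for the response,
$$m(a,b\mid v,y)=m_1(a\mid v,y)\,m_2(b\mid va,y).$$
Each $z\in\mathcal J^N$ defines a geometric model $q_z(a\mid v)=m_1(a\mid v,z_{\le|v|})$.

Consider a pair $(u,s)$ with $s<t=|u|$. Let
$$\rho(z)=\prod_{s<i\le t}\frac{m_2(z_i\mid u_{\le i},z_{<i})}{P_{\rm on}(z_i)},$$
which has mean 1 for $z\sim P_{\rm on}$. Call $z$ *useful* for the pair if $\Delta_m(u,z_{\le t})\le\log B_0$ and $\rho(z)\le1/\beta$. The reward under $m$ satisfies $e^{R_{s,t}}=q_z(u\mid u_{\le s})\,\rho(z)\,e^{\Lambda_{s,t}(z)}$. So every useful $z$ has
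$$q_z(u\mid u_{\le s})\ge(\beta/B_0)\,e^{-\Lambda_{s,t}(z)}.\tag{9}$$

Let $V(z)=\Lambda_{s,t}(z)$ if $z$ is useful, and $V(z)=+\infty$ otherwise. Let $\tau\le+\infty$ be the least value with $\Pr_{z\sim P_{\rm on}}\{V\le\tau\}\ge\beta$. Then $\Pr\{V<\tau\}<\beta$.

Draw $z^1,\dots,z^k\sim P_{\rm on}$ independently. There are at most $NQ^{N+1}$ pairs, and for each the probability that all $V(z^j)$ exceed $\tau$ is at most $e^{-\beta k}$. So for a suitable $k=O(N/\beta)$, except with probability $2^{-N-1}$, every pair has some $j$ with $V(z^j)\le\tau$. Assume this.

Let $q_j=q_{z^j}$, and let $q_0$ be uniform. We combine these models by the switching mixture of Herbster and Warmuth (1998). A hidden index starts uniform on $\{0,\dots,k\}$. Before each move it is redrawn uniformly with probability $1/(2N)$, and the move is then drawn from the model it names. Let $q$ be the law of the moves.

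The model $q$ is positive, and the forward recursion for hidden Markov models computes it exactly in polynomial time. Consider the event that the index is redrawn as $j$ before move $s+1$ and is not redrawn afterwards. It shows that
$$q(u\mid u_{\le s})\ge\frac{q_j(u\mid u_{\le s})}{4N(k+1)}\qquad\text{for all }u,s,j.\tag{10}$$

Now fix $v$ and draw $y\sim P_{\rm on}$. There are at most $N^2$ pairs $(v_{\le t},s)$. Except with probability $2N^2\beta=\varepsilon$, all of them have $\rho(y)\le1/\beta$ and $V(y)\ge\tau$.

Suppose that this holds and that $\Delta_m(v,y)\le\log B_0$. Then $y$ is useful for each pair, so its $\tau$ is finite. Hence some useful $z^j$ has $\Lambda_{s,t}(z^j)\le\tau\le\Lambda_{s,t}(y)$. By (9) and (10),
$$q(v_{\le t}\mid v_{\le s})\,e^{\Lambda_{s,t}(y)}\ge\frac1B,\qquad B=\frac{4N(k+1)B_0}{\beta}.$$
By (1), $\Delta_q(v,y)\le\log B$. □

**Proof of Theorem 1:** Put $\varepsilon=\delta/2$. By (4), $\Pr_{y\sim P_{\rm on}}\{g(v,y)\ge\varepsilon\}\ge\pi_A(v)-\varepsilon$. Apply Theorem 2, and then Lemma 3 with $B_0=12NT/\varepsilon$. □

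### 3.3. The Order Parameter for Efficient Observers

Let the road $X$ have law $P_N$, for an arbitrary sequence of distributions $P_N$ on $[Q]^N$. The best efficient performance is
$$p^*=\sup\ \liminf_{N\to\infty}E\,\pi_{A_N}(X),$$
where the supremum is over sequences of observers of size polynomial in $N$.

We compare it with a quantity that involves no images. For $h\ge0$, let $F(h)$ be the supremum of
$$\liminf_{N\to\infty}P_N\bigl\{-\log q_N(X_{\le t}\mid X_{\le s})\le h(t-s)+c\log N\ \text{ for all }s<t\bigr\}\tag{11}$$
over constants $c$ and sequences $q_N$ of geometric models of polynomial size. The function $F$ is nondecreasing, and $F(\log Q)=1$. Define
$$H^*=\inf\{h:F(h)=1\},\qquad K^*=D-H^*.$$

**Theorem 3.** *For every sequence of road distributions on the tree, $F(h)\le p^*\le F(h')$ whenever $0\le h<D<h'$. In particular, $p^*=1$ if $K^*>0$, and $p^*<1$ if $K^*<0$.*

**Proof:** Choose $\varepsilon$ smaller than both $D-h$ and $h'-D$. By (A3), there is a constant $c'$ such that, with probability at least $1-2/N$, the responses along the road satisfy
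$$|\Lambda_{s,t}-D(t-s)|\le\varepsilon(t-s)+c'\log N\qquad\text{for all }s<t.\tag{12}$$

If the event in (11) also holds, then (1) bounds the road's deficit by $(c+c')\log N$. So $\mathrm{Search}(q_N,\lceil N^{c+c'}\rceil,1/N)$ holds the road unless it overflows. This gives $F(h)\le p^*$.

Conversely, apply Theorem 1 to $A_N$ with $\delta=1/N$. It gives a model $q_N$ of polynomial size and a constant $c''$ such that the road's deficit is at most $c''\log N$ with probability at least $E\pi_{A_N}(X)-1/N$. Together with (12), this bound implies the event in (11) with slope $h'$ and constant $c'+c''$. This gives $p^*\le F(h')$. □

Thus $p^*=F(D)$ wherever $F$ is continuous. At such points the filters matter only through $D$, however complicated the geometry is.

Suppose that the moves are independent with a fixed positive rational law of entropy $H$. Then (A3) gives $F(h)=1$ for $h>H$. Any model has $q_N(X)\le NP_N(X)$ with probability at least $1-1/N$, so $F(h)=0$ for $h<H$. In this case $K^*$ is the parameter $K$ of Yuille et al. (2001).

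In general, $H^*$ is not the entropy per move. A road with $\lfloor\sqrt N\rfloor$ uniform moves followed by a straight line has entropy $o(N)$. The same argument, applied to its first stretch, gives $H^*=\log Q$.

### 3.4. The Tree and the Pyramid

Theorem 1 relies on (P), which fails when paths can rejoin. Consider the pyramid lattice of Yuille et al. (2001), where a path moves sideways by $-1$, $0$ or $1$ at each row. Suppose that $D<\log2$ and $N=k^2$. Let the road's first $k$ positions be independent and uniform in $\{0,1\}$, and let this pattern repeat $k$ times.

An observer can pool the $k$ repetitions of each position. By (A1), it recovers the whole road from $O(N)$ measurements with probability tending to 1.

However, every geometric model has $q(X_{\le k})\le N2^{-k}$ with probability at least $1-1/N$. So the road's deficit is at least $(\log2-D-o(1))\sqrt N$ with probability tending to 1. No polynomial $B$ can satisfy (3) on the pyramid.

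## 4. Learning the Prior from Unlabelled Images

Now let $X$ have an unknown law $P$ on $[Q]^N$. Minimax Entropy learning (Zhu et al., 1997) repeatedly adds a feature whose statistic differs between the data and the current model. It normally needs example shapes. In the challenging regime, the generic model cannot supply them.

We avoid this difficulty by learning one level at a time. A model for the first $t$ moves gives a list that probably contains $X_{\le t}$. We do not know which member it is, but the others contribute only noise of mean zero to a suitable statistic of the next move. The method combines statistical queries (Kearns, 1998) with level by level training (Ross and Bagnell, 2010).

### 4.1. Which Statistics Must Match?

Let $q$ and $q'$ be geometric models, with $q$ positive. Let $B,M$ be positive integers. Run $\mathrm{Search}(q,BM,\delta)$, and let $\chi_t$ indicate that it holds $X_{\le t}$. For a function $f$ on the nodes of depth $t+1$, define the discrepancy
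$$\Gamma_t(f)=E\Bigl[\chi_t\Bigl(f(X_{\le t+1})-\sum_aq(a\mid X_{\le t})\,f(X_{\le t}a)\Bigr)\Bigr].$$
The functions that matter detect stretches on which $q'$ predicts much better than $q$:
$$\Phi_s(u)=\min\Bigl\{1,\ \frac{q'(u\mid u_{\le s})}{M\,q(u\mid u_{\le s})}\Bigr\},\qquad|u|\ge s.$$

**Lemma 4.** *Suppose that $\eta_t\ge0$ and $\Gamma_t(\Phi_s)\le\eta_t$ for all $s\le t<N$. Let $Y$ be the responses along the road. Then for every $n\le N$,*
$$E\chi_n\ge\Pr\{\Delta_{q'}(X_{\le n},Y_{\le n})\le\log B\}-\delta-N^2\Bigl(\frac1M+\sum_t\eta_t\Bigr).$$

**Proof:** By Jensen's inequality, $\sum_aq(a\mid v)\Phi_s(va)\le\Phi_s(v)$. Therefore
$$E[\chi_t\Phi_s(X_{\le t+1})]\le E[\chi_t\Phi_s(X_{\le t})]+\eta_t .$$
Also $\chi_t\le\chi_{t-1}$ and $\Phi_s(X_{\le s})=1/M$. By induction on $t$, the left side is at most $1/M+\sum_i\eta_i$.

Suppose that there is no overflow and that $\Delta_{q'}(X_{\le n},Y_{\le n})\le\log B$, but that $\chi_n=0$. Choose $t<n$ with $\chi_t=1$ and $\chi_{t+1}=0$. For some $s\le t$, the road's reward $R_{s,t+1}$ is below $-\log(BM)$ under $q$. It is at least $-\log B$ under $q'$. By (1), $\chi_t\Phi_s(X_{\le t+1})=1$. A union bound over the pairs $(s,t)$, together with Lemma 1, finishes the proof. □

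### 4.2. Feature Pursuit in Clutter

**Theorem 4.** *Given $S,N,\delta$ and the imaging distributions, there are an integer $B'=\mathrm{poly}(S,N,1/\delta)$ and a learning algorithm with the following property for every road distribution $P$ on the tree. The algorithm makes $\mathrm{poly}(S,N,1/\delta)$ measurements in independent images, whose roads are never revealed. With probability at least $1-\delta$, it outputs a geometric model $q$ of size $\mathrm{poly}(S,N,1/\delta)$ such that, on a new image,*
$$\Pr\{\mathrm{Search}(q,B',\delta)\text{ holds }X_{\le n}\}\ge E\,\pi_A(X_{\le n})-3\delta$$
*for every observer $A$ of size $S$ and every $n\le N$. It runs in polynomial time apart from polynomially many feature selections, each of which is an NP search problem.*

**Proof:** Take $B$ from Theorem 1 with $T=S$, and put
$$M=2N^2/\delta,\qquad B'=BM,\qquad\eta=\delta/(4N^3),\qquad r=\lceil16\log Q/\eta^2\rceil .$$

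*The model and the features.* We learn $q(\cdot\mid v)$ for $|v|=t$, in the order $t=0,\dots,N-1$. Each level starts uniform and has the Gibbs form
$$q(a\mid v)\propto(1+\eta)^{\sum_jf_j(va)},$$
with at most $r$ Boolean features $f_j$. These probabilities are fractions with $\mathrm{poly}(N,1/\delta)$ bits, whatever the features are.

The feature bank consists of all Boolean circuits with at most $\sigma$ gates. Their inputs are a node $u$ of depth $t+1$ and the current probabilities $q(u_i\mid u_{<i})$, $i\le t+1$. A selected feature continues to use the model as it stood at the time of selection. Letting features see the model's predictions follows Dwork et al. (2021).

Choose $\sigma=\mathrm{poly}(S,N,1/\delta)$ large enough that the bank contains
$$\mathbf 1\{\Phi_s\ge i\eta\},\qquad s\le t,\quad1\le i\le1/\eta,\tag{13}$$
for every model $q'$ within the size bound of Theorem 1. The logarithm of the number of features is polynomial. To evaluate $q$ at a node, work down its path and through the features in order of selection. This takes at most $QNr$ feature evaluations, so $q$ has polynomial size.

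*Estimating discrepancies without labels.* Choose $b_0$ with $P_{\rm on}(b_0)\ne P_{\rm off}(b_0)$, and let
$$\psi(b)=\frac{\mathbf 1\{b=b_0\}-P_{\rm off}(b_0)}{P_{\rm on}(b_0)-P_{\rm off}(b_0)} .$$
This has mean 1 on the road and mean 0 off it. On a new image, run $\mathrm{Search}(q,B',\delta)$ as far as $L_t$. This uses only the completed levels of $q$. Measure the children of $L_t$ and form
$$\sum_{v\in L_t}\sum_a\psi(I(va))\Bigl(f(va)-\sum_{a'}q(a'\mid v)f(va')\Bigr).\tag{14}$$

Given $X$ and all responses of depth at most $t$, the list $L_t$ is determined, and $\psi(I(va))$ has mean $\mathbf 1\{va=X_{\le t+1}\}$. Hence (14) has mean exactly $\Gamma_t(f)$. Its absolute value is polynomially bounded, because $|L_t|\le2B'N^2/\delta$.

By (A1) and a union bound, averaging over polynomially many new images estimates $\Gamma_t(f)$ to within $\eta/4$ for the whole bank, except with probability $\delta/(N(r+1))$.

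*The pursuit.* In each round we make fresh estimates. If some feature has an estimate above $\eta/2$, we add it to the current level. Finding one is an NP search problem. If there is none, we pass to the next level. We give up if a level calls for more than $r$ features. With probability at least $1-\delta$, all estimates are accurate, and we assume this.

To bound the number of rounds we use a potential argument of the usual kind (compare Trevisan et al., 2009; Vadhan and Zheng, 2012). The loss
$$E\bigl[-\chi_t\log q(X_{t+1}\mid X_{\le t})\bigr]$$
is nonnegative and starts at no more than $\log Q$. The variable $\chi_t$ is unaffected by changes at level $t$. Put $\lambda=\log(1+\eta)$, so that $\eta/2\le\lambda\le\eta$. A selected feature has $\Gamma_t(f)>\eta/4$. By (A2), adding it lowers the loss by
$$E\Bigl[\chi_t\Bigl(\lambda f(X_{\le t+1})-\log\sum_aq(a\mid X_{\le t})e^{\lambda f(X_{\le t}a)}\Bigr)\Bigr]\ge\lambda\Gamma_t(f)-\frac{\lambda^2}8>\frac{\eta^2}{16}.$$
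So each level is completed with fewer than $r$ features. At that point $\Gamma_t(f)\le\eta$ for the whole bank, and later levels do not alter this.

*Comparison with an observer.* Given $A$, take $q'$ from Theorem 1. The function $\Phi_s$ is the average over $i$ of the features (13), plus a remainder with values in $[0,\eta]$. Hence $\Gamma_t(\Phi_s)\le2\eta$. Lemma 4 and (3) give
$$E\chi_n\ge E\pi_A(X_{\le n})-2\delta-N^2(1/M+2N\eta)=E\pi_A(X_{\le n})-3\delta.\qquad\square$$

## 5. When Can Learning Replace Knowledge?

By Theorem 4, unlabelled images contain the knowledge that an efficient observer could use. It remains to ask whether that knowledge can be obtained quickly.

A *family of domains* is a polynomial time algorithm that generates a road in $[Q]^N$ from a key $\theta$ and random bits. The key is uniform on $\{0,1\}^d$, with $d$ polynomial in $N$. Write $P_\theta$ for the law of the road given the key. We compare two kinds of observer.

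- An *expert* is an observer $A_\theta$ for each key. It makes polynomially many measurements and has unlimited computation.
- A *novice* is a single randomized polynomial time algorithm. It is given $N$ but not $\theta$, and it may request independent example roads from $P_\theta$.

The *score* of either is its probability of reaching the road $X$ in a new image, averaged over $\theta$. The family *requires knowledge* if there are an expert and a constant $\gamma>0$ such that, for every novice, the expert's score exceeds the novice's by at least $\gamma$ for all large $N$.

**Theorem 5.** *In the tree model with $D<\log Q$, the following are equivalent.*

1. *One-way functions exist.*
2. *Some family of domains requires knowledge.*
3. *In some family, Bayesian search with the model $P_\theta$ runs in polynomial time given $\theta$ and has score tending to 1, while every novice has score tending to 0.*

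The link between one-way functions and learning distributions is known (Impagliazzo and Levin, 1990; Kearns et al., 1994; Hirahara and Nanashima, 2023). Theorem 1 lets us carry it over to arbitrary search strategies.

**Proof:** Statement 3 clearly implies statement 2.

*Statement 1 implies statement 3.* Let $f_\theta$ be a pseudorandom function from nodes to $[Q]$, as in (B1) of Appendix B. At node $v$, let the road take the move $f_\theta(v)$ with probability $p=1-(Q-1)2^{-j}$, and each other move with probability $2^{-j}$. Fix $j$ so large that $p>1/Q$ and that this distribution has entropy $h<D$.

The increments of the road's reward under $P_\theta$ are independent, identically distributed and bounded, with mean $D-h>0$. By (A3), its deficit is $O(\log N)$ with probability tending to 1. Lemma 1, with $\delta=1/N$, gives the required search.

Now take a novice that uses at most $k$ examples and $T$ measurements, both polynomial in $N$. The whole experiment can be simulated in polynomial time with oracle access to $f_\theta$. So the score changes by $o(1)$ if $f_\theta$ is replaced by a uniformly random function.

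Make this replacement, generate the examples first, and put $n=\lfloor N/2\rfloor$. The probability that $X_{\le n}$ is a prefix of an example is at most $kp^n=o(1)$. Condition on the examples and on a value $X_{\le n}=v$ that is not such a prefix. The function has not been consulted in the subtree of $v$. So $X$ is uniform among the leaves below $v$, and the novice is a fixed observer $A$.

Choose $\varepsilon<\log Q-D$. With probability $1-o(1)$, the road's responses satisfy $\Lambda_{n,N}\le(D+\varepsilon)(N-n)$. On that event, the probability of the last $N-n$ responses under $P_{\rm on}$ is at most $e^{(D+\varepsilon)(N-n)}$ times their probability under $P_{\rm off}$. By (4) and (5), the conditional score is
$$Q^{-(N-n)}\sum_{x\succeq v,\ |x|=N}\pi_A(x)\le o(1)+2NT\,e^{(D+\varepsilon-\log Q)(N-n)}=o(1).$$

*Statement 2 implies statement 1.* Suppose that one-way functions do not exist. Fix a family, an expert with $T$ measurements, and $\gamma>0$. Choose a constant $\delta\le\gamma/4$, and take $B$ from Theorem 1. Put
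$$M=2N^2/\delta,\qquad\eta=\delta/(8N^3),\qquad k_0=(d+1)/\eta^2.$$

Draw $\theta$. Draw $k$ uniformly from $\{0,\dots,k_0-1\}$ and $t$ uniformly from $\{0,\dots,N-1\}$. Then draw $X^1,\dots,X^k,X$ independently from $P_\theta$. Let
$$U=(k,t,X^1,\dots,X^k,X_{\le t}),$$
and let $\bar p(\cdot\mid U)$ be the conditional law of $X_{t+1}$. By the chain rule for mutual information,
$$E\,D\bigl(P_\theta(\cdot\mid X_{\le t})\,\|\,\bar p(\cdot\mid U)\bigr)=\frac{I(\theta;X^1,\dots,X^{k_0})}{k_0N}\le\frac{d\log2}{k_0N}\le\eta^2 .$$
By Pinsker's inequality, the expected total variation distance between these two laws is at most $\eta$. By (B2), there is a polynomial time algorithm whose output law, given $U$, is at expected distance at most $\eta$ from $\bar p(\cdot\mid U)$, for infinitely many $N$. Consider only those $N$.

The novice draws $k$, requests $k$ examples, and draws $Q/\eta^2$ seeds for this algorithm. At a node $v$, it runs the algorithm on $(k,|v|,X^1,\dots,X^k,v)$ with each seed. The empirical law of the outputs is at expected distance at most $\eta$ from their true law. The novice mixes it with the uniform law, giving the latter weight $\eta$, and calls the result $q(\cdot\mid v)$. It then runs $\mathrm{Search}(q,BM,\delta)$, which takes polynomial time.

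Fix $\theta$, $k$, the examples and the seeds. Then $q$ is a positive geometric model. Let $\eta_t$ be the expectation over $X$ of the total variation distance between $P_\theta(\cdot\mid X_{\le t})$ and $q(\cdot\mid X_{\le t})$. The four approximations above show that $\sum_t\eta_t$ has average at most $4N\eta$.

Given $X_{\le t}$, the variable $\chi_t$ is independent of $X_{t+1}$. So $\Gamma_t(f)\le\eta_t$ for every $f$ with values in $[0,1]$. Apply Lemma 4 with the model $q'$ that Theorem 1 gives for $A_\theta$. The size of $q'$ plays no part. After averaging, the novice's score falls short of the expert's by at most
$$2\delta+N^2(1/M+4N\eta)=3\delta<\gamma .$$
This holds for infinitely many $N$, so the family does not require knowledge. □

The family constructed for statement 3 has $K_H=D-h>0$, while the uniform prior has $K_G=D-\log Q<0$. It therefore lies in the challenging regime. If one-way functions exist, no efficient learner escapes that regime in this family, even with labelled examples.

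## 6. Summary and Conclusions

On the tree, an observer can find roads efficiently only if it yields an efficient model of their shapes, and ordinary Bayesian search with that model does nearly as well. The comparison between information and entropy made by Yuille et al. (2001) thus extends to all polynomial size observers and all road distributions, once the entropy is replaced by $H^*$. Polynomially many unlabelled images suffice to learn the model. For efficiently generated domains with $D<\log Q$, knowledge can be irreplaceable by efficient learning from examples exactly when one-way functions exist.

The polynomials in our bounds are large, and we have not tried to optimize them. We have assumed independent clutter and known imaging distributions. Section 3.4 shows that on a lattice an observer can gain by combining evidence out of order. Finding a complete class of Bayesian algorithms for that setting remains open.

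## Appendix A: Concentration Bounds

Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with mean $\mu$ and values in an interval of length $w$. The first two bounds are due to Hoeffding (1963).

**(A1)** $\Pr\{|\sum_{i\le n}\xi_i-n\mu|\ge a\}\le2\exp(-2a^2/(nw^2))$ for $a>0$.

**(A2)** If $0\le\xi\le1$, then $\log Ee^{\lambda\xi}\le\lambda E\xi+\lambda^2/8$.

**(A3)** Let $c=3w^2/(8\varepsilon)$. With probability at least $1-2/N$,
$$\Bigl|\sum_{s<i\le t}\xi_i-\mu(t-s)\Bigr|\le\varepsilon(t-s)+c\log N\qquad\text{for all }0\le s<t\le N.$$
Indeed, $(\varepsilon n+c\log N)^2\ge4\varepsilon nc\log N$. So by (A1), each stretch fails with probability at most $2N^{-3}$.

**(A4)** If $\xi_1$ is not constant, then $\sum_{i\le n}\xi_i$ lies in any given interval of length $a\ge1$ with probability $O(a/\sqrt n)$. This follows from the Berry–Esseen theorem.

## Appendix B: One-Way Functions

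A polynomial time function is *one-way* if every randomized polynomial time algorithm, given its value at a uniform input of length $n$, finds a preimage with probability $n^{-\omega(1)}$. We use two published results.

**(B1)** (Goldreich et al., 1986; Håstad et al., 1999.) If one-way functions exist, there are functions $f_\theta$ from nodes to $[Q]$, indexed by $\theta\in\{0,1\}^N$ and computable in polynomial time, with the following property. No randomized polynomial time algorithm with oracle access distinguishes $f_\theta$, for uniform $\theta$, from a uniformly random function with more than negligible advantage. (Encode nodes as binary strings of equal length, and reduce an $N$-bit output modulo $Q$.)

**(B2)** (Impagliazzo and Luby, 1989.) Suppose that one-way functions do not exist. Let $(U_N,V_N)$ be samplable in time polynomial in $N$, and let $\eta$ be inverse polynomial in $N$. Then there is a randomized polynomial time algorithm $G$ such that, for infinitely many $N$, the pair $(U_N,G(1^N,U_N))$ is within total variation distance $\eta$ of $(U_N,V_N)$.
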